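# Minimax Rates for Distributional Determinantal Point Processes with Empirical Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a distributional determinantal point process can be recovered when each of its $Q$ atoms, a distribution on a ball of radius $R$ in $\mathbb R^d$, is observed through $m$ samples. For the sliced Wasserstein kernel with scale $\gamma$, Nguyen, Ni, Juarez-Colunga and Müller (2026) bounded the operator-norm error of the plug-in kernels by order $\gamma R^2Q\sqrt{\log Q/m}$. Put $\varepsilon=\min\{1,\gamma R^2/(d\sqrt m)\}$. We obtain the rate $Q\varepsilon$ in Frobenius norm and $Q\varepsilon\log(e+\min\{Q,m,1/\varepsilon\})$ in trace norm. Both rates are minimax optimal for the L-ensemble kernel, and also for the correlation kernel when $Q\varepsilon\le1$. For the entire law of the process, the minimax squared Hellinger risk is of order $\min\{1,Q\varepsilon\}$, and we find the total variation risk up to a logarithmic factor. The upper bounds extend to arbitrary base measures, dependent samples, and atoms with a bounded moment of any order above four.

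## 1 Introduction

We establish sharp error bounds for the distributional determinantal point process (dDPP) when its atoms are replaced by empirical distributions. The bounds cover the L-ensemble kernel, the correlation kernel and the law of the process, and we complement them with lower bounds valid for all estimators.

The dDPP was introduced by Nguyen et al. (2026) as a repulsive prior for clustering distributions. Their Theorem 2 treats $Q$ boundedly supported atoms and controls both plug-in kernels in operator norm. Their Corollary 1 then controls each $k\times k$ principal minor, with a factor that grows at least exponentially in $k$. This leaves open whether the dependence on $Q$ is necessary, and how many samples make the plug-in process close in law to its target.

For a single pair of distributions, estimation of the squared sliced Wasserstein (SW) distance is well understood (Manole et al. 2022; Nietert et al. 2022; Douzal et al. 2026). In particular, Tran (2026) proves that the minimax rate is $m^{-1/2}$ with more than four moments and is slower with four or fewer. His theorem already gives the expected error $O(\varepsilon)$ for one kernel entry. Passing from entries to the trace norm, however, gives only $Q^{3/2}\varepsilon$. Work on kernel matrices of noisy Euclidean points (El Karoui 2010; Amini and Razaee 2021) concerns a different noise model. Here an empirical atom can be at SW distance $m^{-1/4}$ from its target, so a Lipschitz bound loses the parametric rate.

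Several perturbation inequalities for determinantal processes are also known. Baraud (2013, 2026) bounds Hellinger distances through eigenfunctions and principal angles, in order to learn a process from its realizations. Bittel et al. (2024) bound the distance between free-fermionic states, and hence between finite determinantal laws, by the trace norm of the difference of their correlation matrices. Our Lemma 1 adapts both ideas to L-ensembles, using a Poisson enlargement related to the intermediate sampling of Dereziński (2019).

Our main new step is to factorize the whole array of errors in the squared SW distances through a Hilbert space, at only a logarithmic cost over the error of one entry. The factorization uses monotonicity of quantile functions. Its logarithm is the one in the triangular truncation theorem of Kwapień and Pełczyński (1970), and we show that no estimator avoids it in trace norm.

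Section 2 recalls the SW kernel. Section 3 states the upper and lower bounds, and Section 4 lists what remains open. All proofs are in the Supplement.

We write $\|\cdot\|_{\rm op}\le\|\cdot\|_F\le\|\cdot\|_{\rm tr}$ for the operator, Frobenius (Hilbert–Schmidt) and trace norms. The squared Hellinger distance is $h^2(\mathsf P,\mathsf P')=1-\int\sqrt{d\mathsf P\,d\mathsf P'}$, and total variation satisfies $h^2\le{\rm TV}\le\{1-(1-h^2)^2\}^{1/2}$. Positive constants $c,C$ may change from line to line and depend at most on the moment order $p$ introduced below. The symbol $\asymp$ means equality up to absolute constant factors.

## 2 The Sliced Wasserstein Kernel

Let $\nu$ be a distribution on $\mathbb R^d$ with finite second moment. For $v\in\mathbb S^{d-1}$, let $\nu^v$ be its image under $z\mapsto v^\top z$, and let $\Psi[\nu](v,\cdot)$ be the quantile function of $\nu^v$. We write $\mathbb E_v$ for the uniform average over $v$. Then $\Psi[\nu]$ belongs to $\mathbb H=L^2(\mathbb S^{d-1}\times(0,1))$, and
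$$\mathrm{SW}_2(\nu,\nu')=\|\Psi[\nu]-\Psi[\nu']\|_{\mathbb H}.$$
The SW kernel $\exp(-\gamma\,\mathrm{SW}_2^2)$ of Kolouri et al. (2016) is therefore a Gaussian kernel on $\mathbb H$. On any separable Hilbert space, the Gaussian kernel has a continuous feature map $\varphi$ with
$$\langle\varphi(f),\varphi(f')\rangle=e^{-\gamma\|f-f'\|^2},\qquad \|\varphi(f)-\varphi(f')\|^2\le2\gamma\|f-f'\|^2. \tag{1}$$

## 3 Estimating a Distributional Determinantal Point Process

### 3.1 The Process and Its Intensity

Let $(\mathcal X,P_0)$ be a probability space of labels, with $Q=|\mathcal X|\le\infty$, and let $x\mapsto\nu_x$ be a measurable family of atoms. Fix an intensity $\tau\ge1$ and put
$$\lambda=\tau P_0,\qquad L(x,y)=\exp\{-\gamma\,\mathrm{SW}_2^2(\nu_x,\nu_y)\}.$$
Write $dS$ for the measure $\sum_{k\ge0}\lambda^{\otimes k}/k!$ on finite tuples $S$ of labels, and let $L_S=(L(x,y))_{x,y\in S}$. The dDPP, viewed as a random set of labels, has law
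$$\mathsf P(dS)=Z^{-1}\det L_S\,dS .$$
Hadamard's inequality gives $1\le Z\le e^\tau$, so no compactness assumption is needed. Let $T$ be the integral operator of $L$ on $L^2(\lambda)$. The correlation operator is $K=T(I+T)^{-1}$, and we set $\kappa=\|(I+T)^{-1}\|_{\rm op}\le1$.

When $P_0$ is uniform on $\{1,\dots,Q\}$, $T$ is the matrix $(\tau/Q)\mathbf L$, where $\mathbf L=(L(i,j))_{i,j\le Q}$. Nguyen et al. use two normalizations. Their Definition 1 corresponds to $\tau=1$. The matrices $\mathbf L$ and $\mathbf K=\mathbf L(I+\mathbf L)^{-1}$ of their Theorem 2 correspond to $\tau=Q$. We treat both.

### 3.2 Upper Bounds for Empirical Atoms

**Assumption 1 (Moments and sampling).** For some $p>4$, $\int\|z\|^p\,d\nu_x(z)\le R^p$ for all $x$. Each $\hat\nu_x$ is the empirical measure of $m$ i.i.d. draws from $\nu_x$, and is jointly measurable in $x$ and the randomness. Samples for different labels may be dependent.

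Define $\hat L,\hat T,\hat K,\hat{\mathsf P}$ by replacing $\nu_x$ with $\hat\nu_x$. The *bounded discrete setting* is the special case in which $P_0$ is uniform on $\{1,\dots,Q\}$, $1\le\tau\le Q$, all atoms are supported in $B(0,R)$, and the $Q$ samples are independent. Put
$$\varepsilon=\min\Big\{1,\frac{\gamma R^2}{d\sqrt m}\Big\},\quad \Lambda=\log\Big(e+\min\Big\{Q,m,\frac1\varepsilon\Big\}\Big),\quad \Lambda'=\log\Big(e+\min\Big\{\tau,m,\frac1{\tau\varepsilon}\Big\}\Big).$$

**Theorem 1 (Plug-in error).** *Under Assumption 1 there is a random variable $W$ with $\mathbb EW^2\le C$ such that, almost surely,*
$$\|\hat T-T\|_F\le W\tau\varepsilon,\qquad \|\hat T-T\|_{\rm tr}\le W\tau\varepsilon\Lambda, \tag{2}$$
$$\|\hat K-K\|_F\le \kappa W\tau\varepsilon,\qquad \|\hat K-K\|_{\rm tr}\le \kappa W\tau\varepsilon\Lambda, \tag{3}$$
$$h^2(\hat{\mathsf P},\mathsf P)\le W\tau\varepsilon,\qquad {\rm TV}(\hat{\mathsf P},\mathsf P)\le W\tau\varepsilon\Lambda'. \tag{4}$$
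*In the bounded discrete setting the constants are absolute, and for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$W\le C\sqrt{1+Q^{-1}\log(1/\delta)}. \tag{5}$$

Sections A.1–A.3 contain the proof. For comparison, take the bounded discrete setting with $\tau=Q$. Theorem 2 of Nguyen et al. states that, with probability at least $1-\delta$,
$$\|\hat{\mathbf L}-\mathbf L\|_{\rm op}\le \frac{16\gamma R^2Q}{\sqrt m}\sqrt{\pi+\log(2Q^2/\delta)},$$
and that $\kappa$ times this quantity bounds $\|\hat{\mathbf K}-\mathbf K\|_{\rm op}$. Our Frobenius bounds are smaller by a factor of order at least $d\sqrt{\log Q}$, at every confidence level. The trace norm can in general be $Q$ times the operator norm, but here it costs only the factor $\Lambda$. For $\tau=1$, (4) gives the rate $\varepsilon$ in total variation for every base measure, discrete or not.

The same estimates remove the growing factors from the bounds on minors.

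**Corollary 1 (Principal minors).** *In the bounded discrete setting with $\tau=Q$, with probability at least $1-\delta$, every nonempty set $S$ of labels satisfies*
$$|\det\hat{\mathbf L}_S-\det\mathbf L_S|\le C\varepsilon\sqrt{\log(2Q/\delta)},$$
$$|\det\hat{\mathbf K}_S-\det\mathbf K_S|\le C\kappa\,k2^{1-k}\,Q\varepsilon\sqrt{1+Q^{-1}\log(2/\delta)},\qquad k=|S|.$$

See Section A.4. Relative to Corollary 1 of Nguyen et al., the factor $k(3k)^{k-1}Q$ for $\mathbf L$ becomes $C/d$, and the factor $k3^{k-1}$ for $\mathbf K$ becomes $k2^{1-k}$.

### 3.3 Lower Bounds

The minimax risk is the infimum over all estimators of the largest expected loss, where the atoms vary and $Q,m,d,R,\gamma,\tau$ are fixed.

**Theorem 2 (Minimax rates).** *In the bounded discrete setting with $Q\ge2$, the minimax risks have the following orders, up to absolute constants. The plug-in estimators attain them.*

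| Target | Loss | Minimax risk | Range |
|---|---|---|---|
| $T$ | operator or Frobenius norm | $\tau\varepsilon$ | all parameters |
| $T$ | trace norm | $\tau\varepsilon\Lambda$ | all parameters |
| $K$ | operator norm | $\min\{1,\tau\varepsilon\}$ | all parameters |
| $K$ | Frobenius norm | $\tau\varepsilon$ | $\tau\varepsilon\le1$ |
| $K$ | trace norm | $\tau\varepsilon\Lambda$ | $\tau\varepsilon\le1$ |
| $\mathsf P$ | $h^2$ | $\min\{1,\tau\varepsilon\}$ | all parameters |

*The minimax risk for $\mathsf P$ in total variation lies between $c\min\{1,\tau\varepsilon\}$ and $C\min\{1,\tau\varepsilon\Lambda'\}$.*

The lower bounds are proved in Section A.5. Since $t\log(e+1/t)\to0$ as $t\to0$, the law can be estimated uniformly consistently in total variation if and only if $\tau\varepsilon\to0$. For $\tau=Q$, this means $m\gg(Q\gamma R^2/d)^2$ samples per atom. For $\tau=1$, the total variation risk is exactly of order $\varepsilon$.

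**Remark 1 (Fewer moments).** Theorem 1 fails for $2<p<4$. Take $\eta=1/(2m)$ and $\|z\|=R\eta^{-1/p}$. Samples from $\delta_0$ and from $(1-\eta)\delta_0+\eta\delta_z$ are within total variation $1/2$, and the squared SW distance between these atoms is $R^2\eta^{1-2/p}/d$. The two-site argument of Section A.5 then gives its lower bounds with $m^{-(1-2/p)}$ in place of $m^{-1/2}$. This is the exponent found by Tran (2026) for one distance.

## 4 Conclusion

The product $\tau\varepsilon$ determines whether a dDPP can be recovered from empirical atoms, and the plug-in process succeeds whenever uniform recovery is possible. Two rates are not fully settled. We have not determined the logarithmic factor in total variation when $\tau$ is large, and we do not claim that (3) is optimal when $\tau\varepsilon>1$. All statements concern the exact SW distance, so they exclude the Monte Carlo error from using finitely many projections.

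# Supplement

## A Proofs

### A.1 Stability of an L-Ensemble

All Hilbert spaces are real and separable, and all maps are measurable. Fix functions $a,b:\mathcal X\to[1,\infty)$ such that
$$W_0=\|a\|\,\|b\|+\|ab\|<\infty,$$
where the norms are those of $L^2(P_0)$. Say that a kernel $\Gamma$ has *size at most $s$* if there are Hilbert space vectors $g_x,g'_y$ with
$$\Gamma(x,y)=\langle g_x,g'_y\rangle,\qquad\|g_x\|\le s\,a_x,\qquad\|g'_y\|\le b_y\qquad\text{for all }x,y.$$
This is a weighted form of the usual Hilbert space factorization norm. It is countably subadditive: given factorizations of sizes $s_l>0$ with $s=\sum_ls_l<\infty$, take the direct sums of $\sqrt{s/s_l}\,g_{l,x}$ and of $\sqrt{s_l/s}\,g'_{l,y}$.

**Lemma 1.** *Let $f,f':\mathcal X\to\mathbb H$. Let $T$ and $\mathsf P$ be the operator and law of the kernel $L(x,y)=e^{-\gamma\|f_x-f_y\|^2}$, and define $L',T',\mathsf P'$ from $f'$. Put*
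$$r^2=2\gamma\int\|f'_x-f_x\|^2\,d\lambda(x),\qquad\Gamma(x,y)=\langle f'_x+f_x,\,f'_y-f_y\rangle .$$

*(i) We have $h^2(\mathsf P,\mathsf P')\le r^2$, ${\rm TV}(\mathsf P,\mathsf P')\le r$ and $\|T-T'\|_{\rm tr}\le2\sqrt\tau\,r$.*

*(ii) If $\Gamma$ has size at most $s$, then $\|T-T'\|_{\rm tr}\le2\gamma\tau sW_0$ and ${\rm TV}(\mathsf P,\mathsf P')\le4\gamma\tau sW_0$.*

*(iii) If for every $n\ge1$ the restriction of $\Gamma$ to any $n$ labels has size at most $s\log(2n)$, then ${\rm TV}(\mathsf P,\mathsf P')\le4\gamma\tau sW_0\log(4\tau+2)$.*

**Proof of (i).** Define $\Phi u=\int u(x)\varphi(f_x)\,d\lambda(x)$ for $u\in L^2(\lambda)$, and define $\Phi'$ likewise. Then $T=\Phi^*\Phi$ and $\|\Phi\|_F^2=\|\Phi'\|_F^2=\tau$, while $\|\Phi-\Phi'\|_F\le r$ by (1). This gives the trace-norm bound.

The Cauchy–Schwarz inequality for exterior products gives
$$\big|\det(\langle\varphi(f_x),\varphi(f'_y)\rangle)_{x,y\in S}\big|\le(\det L_S\det L'_S)^{1/2}.$$
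Integrating and using the Fredholm expansion, we obtain
$$1-h^2\ge\frac{|\det(I+\Phi^*\Phi')|}{\sqrt{\det(I+T)\det(I+T')}}=|\det(V^*V')|,\qquad V=\binom{I}{\Phi}(I+T)^{-1/2},$$
with $V'$ defined likewise. The map $V$ is an isometry onto the graph of $\Phi$. Hence the contraction
$$N=(I-VV^*)V'=(I-VV^*)\binom{0}{\Phi'-\Phi}(I+T')^{-1/2}$$
satisfies $\|N\|_F\le r$. Therefore $(1-h^2)^2\ge\det(I-N^*N)\ge1-r^2$, which gives the other two bounds.

**Trace norms in (ii) and (iii).** Let $D(x,y)=\|f_x-f_y\|^2$ and $D'(x,y)=\|f'_x-f'_y\|^2$. Then
$$(D'-D)(x,y)=\Gamma(x,x)+\Gamma(y,y)-\Gamma(x,y)-\Gamma(y,x). \tag{6}$$
Pointwise,
$$L'-L=-\gamma\bar L\,(D'-D),\qquad\bar L=\int_0^1e^{-\gamma\{(1-t)D+tD'\}}\,dt .$$
The kernel $\bar L$ is a Gram kernel of unit vectors, namely the functions $t\mapsto\varphi(\sqrt{1-t}\,f_x\oplus\sqrt t\,f'_x)$ on $[0,1]$. By taking tensor products, multiplication by $\bar L$ preserves the norms of the vectors in any factorization.

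If $\Gamma$ has size at most $s$, the four terms of (6) factorize with vector norms at most
$$(sa_xb_x,\,1),\qquad(1,\,sa_yb_y),\qquad(sa_x,\,b_y),\qquad(b_x,\,sa_y).$$
The inequality $\|A^*B\|_{\rm tr}\le\|A\|_F\|B\|_F$ now gives $\|T'-T\|_{\rm tr}\le2\gamma\tau sW_0$. For a finite tuple $U$, the same argument gives
$$\|L'_U-L_U\|_{\rm tr}\le2\gamma s\Big[\Big(\sum_{x\in U}a_x^2\sum_{x\in U}b_x^2\Big)^{1/2}+\Big(|U|\sum_{x\in U}a_x^2b_x^2\Big)^{1/2}\Big]\le2\gamma s\sum_{x\in U}\omega_x, \tag{7}$$
where
$$2\omega_x=a_x^2\frac{\|b\|}{\|a\|}+b_x^2\frac{\|a\|}{\|b\|}+\|ab\|+\frac{a_x^2b_x^2}{\|ab\|},\qquad\int\omega\,dP_0=W_0 .$$
Under the hypothesis of (iii), (7) holds for nonempty $U$ with $s\log(2|U|)$ in place of $s$.

**Total variation in (ii) and (iii).** For a positive semidefinite matrix $M$ and a symmetric matrix $E$ of the same order,
$$\sum_S\Big|\partial_t\det(M+tE)_S\big|_{t=0}\Big|\le\det(I+M)\,\|E\|_{\rm tr}, \tag{8}$$
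where $S$ runs over all index sets. By the spectral decomposition of $E$, it suffices to check $E=zz^\top$ with $\|z\|=1$. In that case each derivative equals $z_S^\top{\rm adj}(M_S)z_S\ge0$. Their sum is $\det(I+M)\,z^\top(I+M)^{-1}z\le\det(I+M)$.

Let $L^t=(1-t)L+tL'$, with normalizing constant $Z_t$. Since $|\partial_t\det L^t_S|\le|S|^2$, we may differentiate the density under the integral to get
$${\rm TV}(\mathsf P,\mathsf P')\le\int_0^1Z_t^{-1}\int|\partial_t\det L^t_S|\,dS\,dt .$$
For symmetric $F\ge0$, counting subtuples gives $\int\sum_{S\subset U}F(S)\,dU=e^\tau\int F(S)\,dS$. In particular, $\det(I+L^t_U)/(e^\tau Z_t)$ is the density of a random tuple $U_t$. Applying the same identity to $|\partial_t\det L^t_S|$ and using (8) yields
$${\rm TV}(\mathsf P,\mathsf P')\le\int_0^1\mathbb E\,\|L'_{U_t}-L_{U_t}\|_{\rm tr}\,dt. \tag{9}$$

Because $L^t(x,x)=1$, a Schur complement shows that appending one label to $U$ multiplies $\det(I+L^t_U)$ by at most $2$. Hence, for all nonnegative functions $u$ and $F$,
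$$\mathbb E\sum_{x\in U_t}u(x)F(|U_t|)\le2\tau\int u\,dP_0\;\mathbb EF(|U_t|+1). \tag{10}$$
Taking $u=\omega$ and $F=1$ in (10), together with (7) and (9), proves (ii). Taking $u=F=1$ gives $\mathbb E|U_t|\le2\tau$. Finally, taking $u=\omega$ and $F(n)=\log(2n)$, and applying Jensen's inequality, proves (iii). ∎

### A.2 Weighted Quantile Errors

In Sections A.2–A.4 we rescale space so that $R=\sqrt d$, adjusting $\gamma$ to keep the kernels unchanged. Then $\varepsilon=\min\{1,\gamma/\sqrt m\}$. In the bounded discrete setting we take $p=8$. Let $\beta$ be the midpoint of $(1/p,1/4)$, and write $t_*=\min\{t,1-t\}$.

Let $\mu$ be a law on $\mathbb R$ with distribution function $F$ and quantile function $q$. Put $G(z)=1-F(z)$ for $z\ge0$ and $G(z)=F(z)$ for $z<0$. Since $p\beta>1$, Markov's inequality gives
$$A(\mu):=\int_{\mathbb R}G(z)^\beta\,dz\le C\Big(\int|z|^p\,d\mu\Big)^{1/p}. \tag{11}$$
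For almost every $t$,
$$q(t)=\int_0^\infty\mathbf 1\{1-t<G(z)\}\,dz-\int_{-\infty}^0\mathbf 1\{t<G(z)\}\,dz. \tag{12}$$
In particular, $|q(t)|\le A(\mu)\,t_*^{-1/4}$ and $\int_0^1|q|\le A(\mu)$.

Put $f_x=\Psi[\nu_x]$, $\hat f_x=\Psi[\hat\nu_x]$, $\sigma_x=\hat f_x+f_x$ and $\Delta_x=\hat f_x-f_x$. Define
$$A_x(v)=A(\nu_x^v)+A(\hat\nu_x^v),\qquad B_x(v)=\int_0^1t_*^{-1/4}|\Delta_x(v,t)|\,dt,$$
$$a_x=1+(\mathbb E_vA_x^2)^{1/2},\qquad b_x=a_x+(m\,\mathbb E_vB_x^2)^{1/2}.$$
These quantities are finite by (11) and (12). From now on, sizes and $W_0$ refer to these weights.

**Lemma 2.** *Under Assumption 1, $\mathbb Ea_x^4+\mathbb Eb_x^4\le C$ for all $x$. In the bounded discrete setting, $a_x\le C$ almost surely and $\mathbb E\exp(cb_x^2)\le2$.*

**Proof under moments.** We have $\mathbb E_v|v^\top z|^p\le C\|z\|^pd^{-p/2}$. Together with (11), this gives $\mathbb E\,\mathbb E_vA_x^p\le C$, and so $\mathbb Ea_x^4\le C$. Under bounded support, the same calculation gives $a_x\le C$ for every sample.

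Fix $x,v,z$, and let $F,\hat F$ be the distribution functions of $\nu_x^v,\hat\nu_x^v$. Put $\pi=\min\{F(z),1-F(z)\}$ and $Y=|\hat F(z)-F(z)|$. Then $\pi\le G(z)$, and $Y=|\hat\pi-\pi|$ with $m\hat\pi\sim{\rm Bin}(m,\pi)$. Fubini's theorem on the region between the two quantile graphs gives, with $0/0=0$,
$$B_x(v)=\int_{\mathbb R}\Big|\int_{F(z)}^{\hat F(z)}t_*^{-1/4}\,dt\Big|\,dz\le C\int_{\mathbb R}\frac{Y}{(\pi+Y)^{1/4}}\,dz. \tag{13}$$
Indeed, if $Y\le\pi/2$, then $t_*\ge\pi/2$ in the inner integral. Otherwise that integral is at most $CY^{3/4}$ and $\pi+Y\le3Y$.

The binomial moments satisfy $\mathbb EY^2\le\pi/m$ and $\mathbb EY^4\le3\pi^2/m^2+\pi/m^3$. They imply
$$\mathbb E\frac{Y^4}{\pi+Y}\le\frac{4\pi}{m^2}.$$
For $m\pi\ge1$, bound the left side by $\mathbb EY^4/\pi$. For $m\pi<1$, bound it by $\mathbb EY^3\le(\mathbb EY^2\,\mathbb EY^4)^{1/2}$. Minkowski's inequality in (13) now gives
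$$(\mathbb EB_x(v)^4)^{1/4}\le Cm^{-1/2}\int G^{1/4}\,dz\le Cm^{-1/2}A(\nu_x^v).$$
Averaging the fourth power over $v$ proves $\mathbb Eb_x^4\le C$.

**Proof under bounded support.** Let $\zeta(v,z)=Y/\sqrt{\pi+Y}$, so that $\zeta\le2|\sqrt{\hat\pi}-\sqrt\pi|$. We use Okamoto's (1959) inequality
$$\Pr(|\sqrt{\hat\pi}-\sqrt\pi|\ge t)\le2e^{-mt^2}.$$
It follows from Chernoff's bound, because the Bernoulli relative entropy satisfies ${\rm KL}(s\|\pi)\ge(\sqrt s-\sqrt\pi)^2$. Thus $(\mathbb E\zeta^s)^{1/s}\le C\sqrt{s/m}$ for $s\ge4$.

Both $\nu_x$ and $\hat\nu_x$ are supported in the ball of radius $\sqrt d$. Writing $\hat G$ for the tail function of $\hat\nu_x^v$, the spherical cap bound gives $\mathbb E_v(\pi+Y)\le\mathbb E_v(2G+\hat G)(z)\le6e^{-z^2/2}$ for every sample. By (13) and the inequalities of Minkowski and Cauchy–Schwarz,
$$(\mathbb E_vB_x^2)^{1/2}\le C\int_{\mathbb R}(\mathbb E_v\zeta(v,z)^4)^{1/4}\,e^{-z^2/8}\,dz .$$
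Hence $(\mathbb Eb_x^s)^{1/s}\le C\sqrt s$ for all $s\ge4$, which gives the exponential moment. ∎

### A.3 Proof of Theorem 1

We take $W=CW_0$. Lemma 2 gives $\mathbb EW_0^2\le4\sup_{x,y}\mathbb Ea_x^2b_y^2\le C$. In the bounded discrete setting, $W_0\le C\|b\|$, and independence gives $\mathbb E\exp(cQ\|b\|^2)\le2^Q$. Markov's inequality then proves (5).

The rest of the proof is deterministic. As in Nguyen et al., the resolvent identity
$$\hat K-K=(I+\hat T)^{-1}(\hat T-T)(I+T)^{-1}$$
reduces (3) to (2). If $\varepsilon=1$, then (2) and (4) are immediate, because $T$ and $\hat T$ are positive with trace $\tau\ge1$. We therefore assume $\varepsilon=\gamma/\sqrt m$, and put $\Gamma(x,y)=\langle\sigma_x,\Delta_y\rangle$.

**Frobenius norm and Hellinger distance.** Both $|\sigma_x|$ and $|\Delta_x|$ are at most $A_x(v)\,t_*^{-1/4}$. Therefore
$$|\Gamma(x,y)|\le a_xb_y/\sqrt m,\qquad\|\Delta_x\|^2\le a_xb_x/\sqrt m. \tag{14}$$
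The map $t\mapsto e^{-\gamma t}$ is $\gamma$-Lipschitz on $[0,\infty)$, so (6) and (14) give $\|\hat T-T\|_F\le2\tau\varepsilon W_0$. Lemma 1(i) and (14) give $h^2(\hat{\mathsf P},\mathsf P)\le2\tau\varepsilon W_0$.

**Factorization on $n$ labels.** For positive numbers $G_1,\dots,G_n$ and $s_1,\dots,s_n$, consider the matrix
$$H(G_i,s_j):=(s_j/G_i)^{1/4}\,\mathbf 1\{s_j<G_i\}=e^{-|\log s_j-\log G_i|/4}\,\mathbf 1\{s_j<G_i\}.$$
It factorizes with vectors of squared norm at most $1+\log_2n$. To see this, sort the $s_j$. Each row of the indicator matrix is then an initial segment, which is a disjoint union of at most $1+\log_2n$ dyadic blocks. Each column belongs to at most that many dyadic blocks of length at most $n$. Vectors indexed by these blocks thus factorize the indicator matrix. The remaining factor is a Laplace kernel, hence a Gram kernel of unit vectors.

Now fix $v$, and let $q^+$ be the first term of (12) for $\nu_x^v$. Its inner product with $\Delta_y(v,\cdot)$ is
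$$\int_0^\infty\!\!\int_0^1H(G(z),1-t)\;G(z)^{1/4}\;(1-t)^{-1/4}\Delta_y(v,t)\,dt\,dz .$$
The measure $G(z)^{1/4}dz$ has mass at most $A_x(v)$. The signed measure $(1-t)^{-1/4}\Delta_y(v,t)\,dt$ has total variation at most $B_y(v)$.

Draw one $z$ for each row and one $t$ for each column, independently, from the normalized absolute values of these measures. The $n\times n$ matrix of inner products is then an average of matrices $(H(G_i,s_j))$, with rows and columns multiplied by numbers of modulus at most $A_x(v)$ and $B_y(v)$. Regard the factorizing vectors as square-integrable functions of these draws and of $v$. This gives a factorization of size at most $(1+\log_2n)/\sqrt m$.

The second term of (12), and both terms for $\hat\nu_x^v$, are handled in the same way. So on any $n$ labels, $\Gamma$ has size at most $C\log(2n)/\sqrt m$. Lemma 1(iii), and Lemma 1(ii) when $Q<\infty$, give
$${\rm TV}(\hat{\mathsf P},\mathsf P)\le CW_0\tau\varepsilon\log(e+\tau),\qquad\|\hat T-T\|_{\rm tr}\le CW_0\tau\varepsilon\log(e+Q). \tag{15}$$

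**Factorization on all labels.** Let $\mathcal D_j$ be the dyadic subintervals of $(0,1)$ of length $2^{-j}$. For $J\in\mathcal D_j$, let $\chi_J$ be the $L^2$-normalized Haar function and put $J_*=\sup_{t\in J}t_*$. Inner products with $\chi_J$ are taken in $t$, for fixed $v$. We claim that
$$\sum_{J\in\mathcal D_j}J_*^{\beta}\,|\langle\sigma_x,\chi_J\rangle|\le2^{1-j/2}A_x(v),\qquad\sum_{J\in\mathcal D_j}J_*^{-1/4}\,|\langle\Delta_x,\chi_J\rangle|\le2^{j/2}B_x(v), \tag{16}$$
and that the first bound also holds with $\Delta_x$ in place of $\sigma_x$.

The second bound follows from $|\chi_J|=2^{j/2}\mathbf 1_J$. For the first, a unit step at $t$ has at most one nonzero coefficient at level $j$, namely on the interval $J$ containing $t$. That coefficient has modulus at most $|J|^{-1/2}\min\{t_*,|J|\}$. Since $J_*\le t_*+|J|$, its product with $J_*^\beta$ is at most $|J|^{1/2}(2t_*)^\beta$. The step indexed by $z$ in (12) has $t_*\le G(z)$, so integrating over $z$ proves the claim.

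By Parseval's identity, $\Gamma=\Gamma_{-1}+\sum_{j\ge0}\Gamma_j$, where
$$\Gamma_j(x,y)=\mathbb E_v\sum_{J\in\mathcal D_j}\langle\sigma_x,\chi_J\rangle\langle\Delta_y,\chi_J\rangle .$$
The term $\Gamma_{-1}$ pairs the means in $t$ and has size at most $m^{-1/2}$. Split $\Gamma_j$ at the threshold $\alpha_j=\min\{1,\sqrt m\,2^{-j}\}$.

- For the intervals with $J_*<\alpha_j$, use the vectors $(m^{-1/2}2^{j/2}J_*^{1/4}\langle\sigma_x,\chi_J\rangle)_J$ and $(m^{1/2}2^{-j/2}J_*^{-1/4}\langle\Delta_y,\chi_J\rangle)_J$ in $L^2(\mathbb S^{d-1};\ell^2)$. By (16), this part has size at most $2m^{-1/2}\alpha_j^{1/4-\beta}$.
- Intervals with $J_*\ge\alpha_j$ exist only if $\alpha_j<1$. By the first bound in (16), the two unweighted coefficient vectors have norms at most $2^{1-j/2}\alpha_j^{-1/4}a_x$ and $2^{1-j/2}\alpha_j^{-1/4}a_y$. Since $a_y\le b_y$, this part has size at most $4\cdot2^{-j}\alpha_j^{-1/2}=4m^{-1/2}\alpha_j^{1/2}$.

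These sizes decay geometrically once $2^j>\sqrt m$. Hence, for every integer $k\ge0$,
$$\sum_{j\ge k}\Gamma_j\quad\text{has size at most}\quad Cm^{-1/2}\log(e+\sqrt m\,2^{-k}). \tag{17}$$
Taking $k=0$, adding $\Gamma_{-1}$ and applying Lemma 1(ii), we obtain
$$\|\hat T-T\|_{\rm tr}+{\rm TV}(\hat{\mathsf P},\mathsf P)\le CW_0\tau\varepsilon\log(e+\sqrt m). \tag{18}$$

**Removing the coarse scales.** Let $\Pi_k$ average in $t$ over each interval of $\mathcal D_k$, and put $f'_x=f_x+\Pi_k\Delta_x$. This need not be the embedding of a distribution, and Lemma 1 does not require it to be.

We have $\|\Pi_k\Delta_x\|^2\le2^k\,\mathbb E_vB_x^2\le2^kb_x^2/m$. So Lemma 1(i) applies to the pair $(f,f')$ with $r\le W_0(2\gamma\tau2^k/m)^{1/2}$. For the pair $(f',\hat f)$, the kernel in Lemma 1(ii) is exactly $\sum_{j\ge k}\Gamma_j$. By (17) and the triangle inequality,
$$\|\hat T-T\|_{\rm tr}\le CW_0\Big\{\tau\sqrt{\gamma2^k/m}+\tau\varepsilon\log(e+\sqrt m\,2^{-k})\Big\},$$
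$${\rm TV}(\hat{\mathsf P},\mathsf P)\le CW_0\Big\{\sqrt{\gamma\tau2^k/m}+\tau\varepsilon\log(e+\sqrt m\,2^{-k})\Big\}.$$
If $\gamma\ge1$, choose $2^k\le\gamma<2^{k+1}$ in the first line to get the bound $CW_0\tau\varepsilon\log(e+1/\varepsilon)$. If $\gamma\tau\ge1$, choose $2^k\le\gamma\tau<2^{k+1}$ in the second line to get $CW_0\tau\varepsilon\log(e+1/(\tau\varepsilon))$. When $\gamma<1$, respectively $\gamma\tau<1$, the same bounds follow from (18). Combining them with (15) and (18) proves (2) and (4). ∎

### A.4 Proof of Corollary 1

**Minors of $\mathbf L$.** We first show that every $k\times k$ positive semidefinite matrix $M$ with unit diagonal satisfies
$$\sum_{i\ne j}|{\rm adj}(M)_{ij}M_{ij}|\le\|{\rm adj}(M)-\det(M)I\|_F\,\|M-I\|_F\le C, \tag{19}$$
with $C$ independent of $k$. The first inequality is Cauchy–Schwarz.

Let $\mu_i$ be the eigenvalues of $M$, and put $\pi_i=\mu_i^2e^{2(1-\mu_i)}\in[0,1]$. Since $\sum_i\mu_i=k$, the square of the middle expression in (19) equals
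$$\sum_{i,l}(1-\mu_i)^2e^{2(1-\mu_i)}(1-\mu_l)^2\prod_{j\ne i}\pi_j .$$
Each of $(1-\mu_i)^2e^{2(1-\mu_i)}$, $(1-\mu_i)^4e^{2(1-\mu_i)}$ and $(1-\mu_i)^2\pi_i$ is at most $C(1-\pi_i)$. Indeed, as functions of $\mu_i\ge0$, the ratios extend continuously to $\mu_i=1$ and vanish at infinity. The sum is therefore at most
$$C\sum_i(1-\pi_i)\prod_{j\ne i}\pi_j+C\sum_{i\ne l}(1-\pi_i)(1-\pi_l)\prod_{j\ne i,l}\pi_j .$$
For independent trials with success probabilities $\pi_i$, the first sum is the probability of exactly one failure. The second is twice the probability of exactly two. This proves (19).

Let $D,\hat D$ be the true and empirical matrices of squared SW distances. The entrywise exponentials $M_t=(e^{-\gamma\{(1-t)D+t\hat D\}})_S$ are positive semidefinite with unit diagonal. Differentiating $\det M_t$ and using (19), (6), (14) and $a_i\le C$ gives
$$|\det\hat{\mathbf L}_S-\det\mathbf L_S|\le C\gamma\max_{i,j}|\hat D_{ij}-D_{ij}|\le C\gamma m^{-1/2}\max_ib_i .$$
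The left side is also at most $1$. By Lemma 2 and a union bound, $\max_ib_i\le C\sqrt{\log(2Q/\delta)}$ with probability at least $1-\delta/2$.

**Minors of $\mathbf K$.** Jensen's inequality for $t\mapsto t/(1+t)$ gives $\mathbf K_{ii},\hat{\mathbf K}_{ii}\le1/2$. Along the segment from $\mathbf K_S$ to $\hat{\mathbf K}_S$, the adjugate is positive semidefinite, and its trace is at most $k2^{1-k}$ by Hadamard's inequality. Hence
$$|\det\hat{\mathbf K}_S-\det\mathbf K_S|\le k2^{1-k}\|\hat{\mathbf K}-\mathbf K\|_{\rm op}.$$
Now apply (3), and (5) at level $\delta/2$. ∎

### A.5 Proof of Theorem 2

The upper bounds follow from Theorem 1, together with the fact that $\|\hat K-K\|_{\rm op}$, $h^2$ and ${\rm TV}$ are at most $1$.

**A family of atoms.** Fix $z_0$ with $\|z_0\|=R/2$, and let $\mu_t=(1-t)\delta_{-z_0}+t\delta_{z_0}$. Then $\mathrm{SW}_2^2(\mu_s,\mu_t)=R^2|s-t|/d$. For an integer $0\le j\le\sqrt m$, say that an atom is at *site $j$* if it equals $\mu_t$ with $t=\frac12+\frac{j}{4\sqrt m}$. The kernel between sites $i$ and $j$ is $\rho^{|i-j|}$, where
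$$\rho=\exp\{-\gamma R^2/(4d\sqrt m)\},\qquad\varepsilon/5\le1-\rho\le\varepsilon .$$
Samples of size $m$ from adjacent sites have relative entropy at most $1/3$. By Pinsker's inequality, their total variation distance is at most $1/2$.

We use families indexed by $\theta\in\{0,1\}^n$, in which each coordinate moves its own atom by one site. Assouad's lemma (Tsybakov 2009, Theorem 2.12) states that if neighbouring sampling laws are within total variation $1/2$, then every estimator of $\theta$ has worst-case expected Hamming error at least $n/4$.

Let the loss be a metric or the square of one, and write $d_H$ for the Hamming distance between $\theta$ and $\theta'$. Rounding an estimator to the nearest target shows that
$$\text{pairwise losses}\ \ge s\,d_H\quad\Longrightarrow\quad\text{minimax risk}\ \ge ns/16. \tag{20}$$

Our families contain repeated atoms. The risk of a fixed estimator is continuous in the parameters $t$ of the $Q$ atoms, so the bounds persist if distinct atoms are required. Put $w=\tau/Q$.

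**Two sites.** Let $n=\lfloor Q/2\rfloor$. Place atom $i\le n$ at site $\theta_i$, and all other atoms at site $0$. Given $\theta\ne\theta'$, exchange them if necessary so that $\mathcal B=\{i:\theta_i=1,\ \theta'_i=0\}$ has at least $d_H/2$ elements. The vector $z=\sum_{i\in\mathcal B}(e_i-e_{n+i})$ satisfies $T_{\theta'}z=K_{\theta'}z=0$.

Write $T_\theta=\Phi^*\Phi$, where the columns of $\Phi$ are $\sqrt w$ times the feature vectors of the atoms. Let $u$ be the feature vector of site $1$ minus that of site $0$. Then
$$\Phi z=\sqrt w\,|\mathcal B|\,u,\qquad\|u\|^2=2(1-\rho),\qquad\|\Phi^*u\|^2=\tau(1-\rho)^2 .$$
We also have $K_\theta=\Phi^*(I+\Phi\Phi^*)^{-1}\Phi$, and Cauchy–Schwarz gives
$$\langle u,(I+\Phi\Phi^*)^{-1}u\rangle\ge\frac{\|u\|^4}{\|u\|^2+\|\Phi^*u\|^2}.$$
Evaluating the quadratic forms at $z$, where $\|z\|^2=2|\mathcal B|$, we obtain
$$\|T_\theta-T_{\theta'}\|_{\rm op}\ge\frac{|\mathcal B|}{Q}\,\tau(1-\rho),\qquad\|K_\theta-K_{\theta'}\|_{\rm op}\ge\frac{|\mathcal B|}{Q}\,\frac{2\tau(1-\rho)}{2+\tau(1-\rho)} .$$

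Next consider the event that the configuration equals $\{i,j\}$ for some $i\in\mathcal B$ and $j>n$. It has probability zero under $\mathsf P_{\theta'}$. Since $T_\theta$ has rank at most two, $Z_\theta\le2\tau+\tau^2(1-\rho^2)$. Hence
$$2h^2(\mathsf P_\theta,\mathsf P_{\theta'})\ge\frac{w^2|\mathcal B|(Q-n)(1-\rho^2)}{Z_\theta}\ge c\,\frac{|\mathcal B|}{Q}\min\{1,\tau\varepsilon\}.$$
By (20), the ordering of the norms and ${\rm TV}\ge h^2$, this proves all the lower bounds apart from the factor $\Lambda$.

**Many sites.** Let $N=\lfloor\min\{Q/2,\sqrt m,1/\varepsilon\}\rfloor$, so that $\Lambda\asymp\log(e+N)$. By the previous step, we may assume that $N$ exceeds a large absolute constant. Then $\varepsilon\le1/N$ and $\rho=e^{-\varepsilon/4}$. Put $M=\lfloor\sqrt N\rfloor$ and $r=\lfloor Q/(2N)\rfloor\ge1$.

Spread the $Q$ atoms as evenly as possible over the sites $1,\dots,N$. Each site $j$ receives between $2r$ and $2r+2$ atoms. Denote the coordinate vectors of $2r$ of them by $e_{j,l}$ and $e'_{j,l}$, for $l\le r$.

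For $2M\le j\le N-2M$, move the atom with coordinate vector $e'_{j,l}$ to site $j+\theta_{j,l}$. All other atoms stay in place. There are at least $Q/8$ bits $\theta_{j,l}$, and no site ever holds more than $5r$ atoms.

**Test matrices.** We modify the Hilbert kernel, which is the classical witness for triangular truncation, so that two of its moments vanish. For $k\in\mathbb Z+\frac12$, let
$$\psi(k)=\begin{cases}1/k,&|k|<M,\\-1/k,&M<|k|<2M,\\0,&\text{otherwise.}\end{cases}$$
Its transform $\hat\psi(\xi)=\sum_k\psi(k)e^{ik\xi}$ satisfies
$$|\hat\psi(\xi)|\le C\min\{1,M^2\xi^2\},\qquad|\xi|\le\pi. \tag{21}$$
The first bound holds because the partial sums of $\sum_{k>0}\sin(k\xi)/k$, the Fourier series of a square wave, are uniformly bounded. The second follows from Taylor's formula, since $\sum\psi(k)=\sum k\psi(k)=0$ and $\sum k^2|\psi(k)|=4M^2$.

Let $Y$ and $V$ be the matrices whose columns, indexed by the bits, are respectively
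$$y_{j,l}=\sum_{i=1}^N\psi(j-i+\tfrac12)\,e_{i,l},\qquad z_{j,l}=e'_{j,l}-e_{j,l}.$$
The range of $j$ ensures that the first sum covers the whole support of $\psi$. By (21), $\|Y\|_{\rm op}\le C$, and clearly $\|V\|_{\rm op}=\sqrt2$. Direct calculation gives
$$y_{j,l}^\top T_\theta z_{j,l}=-\theta_{j,l}\,w(1-\rho)\sum_k\psi(k)\,{\rm sgn}(k)\,\rho^{|k|-1/2}.$$
Since $\rho^M\ge e^{-1/4}$, the last sum is at least $2e^{-1/4}\log M-2\ge c\log N$. The trace norm dominates the sum of the moduli of the diagonal entries, so
$$\|Y^\top(T_\theta-T_{\theta'})V\|_{\rm tr}\ge c\,w\varepsilon\Lambda\,d_H. \tag{22}$$
With (20), this proves the lower bound $c\tau\varepsilon\Lambda$ for $T$.

**Passing to the correlation kernel.** The resolvent identity gives
$$Y^\top(T_\theta-T_{\theta'})V=\{(I+T_\theta)Y\}^\top(K_\theta-K_{\theta'})\{(I+T_{\theta'})V\}. \tag{23}$$
Every entry of $T_{\theta'}V$ has modulus at most $w(1-\rho)$. Hence $\|T_{\theta'}V\|_{\rm op}\le\tau\varepsilon$.

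To bound $T_\theta Y$, let $J:\mathbb R^Q\to\ell^2(\mathbb Z)$ add up the coordinates at each site, so that $\|J\|_{\rm op}\le\sqrt{5r}$. Then $T_\theta=wJ^*\mathcal LJ$, where $\mathcal L$ is convolution with $(\rho^{|j|})_{j\in\mathbb Z}$. The symbol of $\mathcal L$ is
$$\frac{1-\rho^2}{(1-\rho)^2+4\rho\sin^2(\xi/2)}\le\frac{C\varepsilon}{\xi^2}.$$
The map $JY$ first sums over $l$, an operation of norm $\sqrt r$, and then convolves with a reflected and shifted copy of $\psi$. So (21) gives
$$\|T_\theta Y\|_{\rm op}\le Cwr\varepsilon M^2\le CwrN\varepsilon\le C\tau\varepsilon .$$
When $\tau\varepsilon\le1$, both outer factors in (23) therefore have bounded operator norm. Then (22) implies $\|K_\theta-K_{\theta'}\|_{\rm tr}\ge c\,w\varepsilon\Lambda\,d_H$, and (20) gives the lower bound $c\tau\varepsilon\Lambda$ for $K$. ∎
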